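# Meta-Semi Revisited: A Short Convergence Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Semi is a semi-supervised learning algorithm that keeps a pseudo-labeled sample only if its gradient agrees with that of a labeled mini-batch. Its main guarantee, due to Wang, Guo, Song and Huang, states that the gradient of the labeled loss tends to zero. However, their proof needs a long analysis of excursions. It also equates the loss on the batch that produced an update with the loss on a fresh batch. In this paper, we replace the excursion analysis by one inequality, which gives almost sure and mean-square convergence together. We also show that the identification of the two losses cannot simply be dropped: **as printed, the guarantee is false**. Our proof uses the printed hypotheses and a weakened form of that identification. If the meta gradient is averaged over a growing number of labeled batches, the printed hypotheses alone suffice.

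## 1 Introduction

Semi-supervised methods often train a network on its own predictions, and must decide which of them to trust. Meta-Semi [13] lets the labeled data decide: a sample receives weight 1 or 0 according to the angle between its gradient and a labeled gradient. The main theorem of [13], Proposition 2 there, asserts that this drives the gradient of the labeled loss $f$ to zero. We call it *the original claim*.

Its proof has two parts. The first derives $\sum_t\alpha_t\|\nabla f(\theta^t)\|^2<\infty$, where $\alpha_t$ is the learning rate. The second excludes oscillation of the gradient norm by contradiction, using two thresholds and two interlaced index sequences.

In this paper, we remove the second part almost entirely. For a step $-\alpha_td_t$ with $L\alpha_t\le1$, $L$-smoothness gives

$$\Big|\|\nabla f(\theta^{t+1})\|^2-\|\nabla f(\theta^t)\|^2\Big|\le L\alpha_t\big(\|\nabla f(\theta^t)\|^2+2\|d_t\|^2\big).$$

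Under the growth assumption of [13], the first part makes the right side summable. Hence the squared gradient norm converges, and its limit must be zero. Our convergence proof uses no subsequences and no martingale convergence theorem, and it does not need $\sum_t\alpha_t^2<\infty$.

The first part of the original proof, however, contains an invalid step. It evaluates the new iterate on the batch that was used to compute it, and treats the result as $f(\theta^{t+1})$. We give a one-parameter example that satisfies every printed hypothesis and violates the conclusion with probability one. So we do not prove the original claim word for word, because it cannot be proved. We prove the following.

- The full conclusion holds, in a stronger form, under the printed hypotheses and a weakening of the step that [13] takes for granted (Proposition 1).
- Small relative noise in the labeled gradient implies the added condition. With an averaged meta gradient, no added condition is needed (Proposition 2).
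- Without some such correction, the claim fails (Proposition 3).

## 2 Related Work

**Meta reweighting.** Ren et al. [10] introduced the online reweighting scheme on which Meta-Semi builds. Their analysis uses the entire validation set at every step, so the two losses above coincide. Wang et al. [13] allow mini-batches and MixUp. The alignment bound in Step 1 of our proof is theirs, including its constant and the idea of retaining only labeled pairs. We reprove it in condensed form.

**Convergence of the gradient.** The excursion argument in [13] follows Bertsekas [1]; Bertsekas and Tsitsiklis [2] treat stochastic errors. The simplest general treatment we know is Orabona's [9], restated and applied in [8]. It combines an excursion lemma with martingale convergence. The unified theorem of Li and Milzarek [6] also rests on excursions. These results tolerate additive noise, which the assumption of [13] excludes. Our shortcut exploits that difference.

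**Increments of the squared gradient.** The closest precedent for our last step is the work of Bottou [3] and of Bottou, Curtis and Nocedal [4, Corollary 4.12]. The idea of controlling the increments of $\|\nabla f\|^2$ comes from there. The latter result assumes that $f$ is twice differentiable and that $\|\nabla f\|^2$ has a Lipschitz gradient, neither of which is available here. Li and Orabona [7] bound such increments by a multiple of the step size and then apply a lemma on sequences. We observe that, under a relative bound on the update, ordinary smoothness already makes the increments absolutely summable.

**Growth and sampling conditions.** Assumption 1 below is a form of the strong growth condition [11, 12]. Relative variance bounds and growing batches, both used in Proposition 2, are standard devices [5].

## 3 Method

We first describe the iteration, then state the convergence result, and finally give two settings in which its conclusion holds.

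### 3.1 The Meta-Semi Iteration

Fix $\theta^0$ and deterministic learning rates $\alpha_t>0$. Step $t$ draws a fresh labeled batch $\mathcal X$ of size $n$ from a fixed distribution, and an unlabeled batch $\mathcal U$ with soft pseudo labels. Let $\mathcal W=\mathrm{Concat}(\mathcal X,\mathcal U)$ have size $m$, and put

$$\kappa=n/m^2.$$

MixUp with coefficient $\lambda$ sends two samples $z,z'$ to $\lambda z+(1-\lambda)z'$, acting on inputs and labels alike. Draw uniform permutations $\tau\in S_n$, $\pi\in S_m$ and coefficients $\lambda_1,\lambda_2\sim\mathrm{Beta}(\beta,\beta)$, independently of each other, the batches and the past. The batch $\tilde{\mathcal X}$ mixes entry $i$ of $\mathcal X$ with entry $\tau(i)$, using $\lambda_1$. The batch $\tilde{\mathcal U}$ mixes entry $j$ of $\mathcal W$ with entry $\pi(j)$, using $\lambda_2$.

Let $G_t(\theta)\ge0$ be the sum of the cross-entropy losses on $\tilde{\mathcal X}$. The labeled loss is $f(\theta)=\mathbb E\,G_t(\theta)$. It does not depend on $t$ and, as in [13], is taken to be finite. Write

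$$g_t=\nabla f(\theta^t),\qquad \gamma_t=\nabla G_t(\theta^t),$$

and let $v_j$ be the loss gradient at $\theta^t$ of entry $j$ of $\tilde{\mathcal U}$.

The meta gradient is the derivative of $G_t(\theta^t-\alpha_t\sum_kw_kv_k)$ with respect to $w_j$ at $w=0$. It equals $-\alpha_t\langle\gamma_t,v_j\rangle$. The algorithm is therefore

$$w_j=\mathbf 1\{\langle\gamma_t,v_j\rangle\ge0\},\qquad d_t=\frac{\sum_jw_jv_j}{\sum_jw_j},\qquad\theta^{t+1}=\theta^t-\alpha_td_t,\tag{1}$$

with $d_t=0$ if all weights vanish. The pseudocode of [13] gives ties weight 0 instead. All our results hold under both conventions.

### 3.2 Convergence Analysis

We write $\mathbb E_t$ for expectation given the history before step $t$.

**Definition 1.** A differentiable function is *$L$-smooth*, with $L>0$, if its gradient is $L$-Lipschitz.

**Assumption 1.** There is $\sigma>0$ such that $\mathbb E\|d_t\|^2\le\sigma\,\mathbb E\|g_t\|^2$ for all $t$.

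This follows from the conditional bound $\mathbb E_t\|d_t\|^2\le\sigma\|g_t\|^2$ used in [13]. By *the printed hypotheses* we mean Assumption 1, $L$-smoothness of every realization of $G_t$, and

$$\alpha_t\to0,\qquad\sum_t\alpha_t=\infty.$$

The original claim concludes that $\|g_t\|\to0$, so that all limit points of $(\theta^t)$ are stationary.

The argument in [13, Appendix B] bounds $G_t(\theta^{t+1})$, takes expectations, and telescopes as if the result were $f(\theta^{t+1})$. But $\theta^{t+1}$ depends on $G_t$. That step thus sets to zero the *reuse gap*

$$\delta_t=\mathbb E f(\theta^{t+1})-\mathbb E\,G_t(\theta^{t+1}).$$

We need less than $\delta_t=0$.

**Assumption 2.** There is $\eta<\kappa$ such that $\delta_t\le\eta\,\alpha_t\,\mathbb E\|g_t\|^2$ for all large $t$.

**Proposition 1.** *Under the printed hypotheses and Assumption 2,*

$$\|g_t\|\to0\ \text{ almost surely},\qquad \mathbb E\sup_{s\ge t}\|g_s\|^2\to0.\tag{2}$$

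*In particular, almost surely every limit point of $(\theta^t)$ is a stationary point of $f$.*

*Proof.* See Appendix A.

### 3.3 Controlling the Reuse Gap

The gap comes from noise in the labeled gradient. One can bound that noise or average it away.

**Proposition 2.** *The printed hypotheses imply (2) in each of the following cases.*

*(a) The algorithm is unchanged, and $\mathbb E\|\gamma_t-g_t\|^2\le\rho\,\mathbb E\|g_t\|^2$ for all large $t$, where $0\le\rho<\kappa^2/\sigma$.*

*(b) The loss $G_t$ that determines the weights is replaced by the average of $K_t$ fresh independent copies, where the $K_t$ are deterministic and $\sum_t\alpha_t/K_t<\infty$. The value $K_t=\infty$, meaning $G_t=f$, is allowed.*

*Proof.* See Appendix B.

For example, with $\alpha_t=1/(t+1)$ one may take $K_t=\lceil\log^2(t+2)\rceil$.

## 4 Counterexample

We now show that Assumption 2 cannot be deleted from Proposition 1. The example runs the unchanged algorithm, including MixUp and soft pseudo labels.

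**Data.** There are two classes, $\pm1$. The labeled inputs are $1$ and $-1$, with classes $+1$ and $-1$ respectively. The only unlabeled input is $0$. Each step uses one uniformly drawn labeled sample and the unlabeled sample.

**Model.** For $x\in[-1,1]$ and $\theta\in\mathbb R$, let

$$p(\pm1\mid x,\theta)=\frac{1\pm h(\theta)\varphi(x)}2,\qquad h(\theta)=\frac{\tanh\theta}{10},\qquad\varphi(x)=|x|\,(3+8x-9x^3).$$

Since $\varphi(0)=0$, the pseudo label is $(\frac12,\frac12)$ for every parameter value. This includes the moving average of parameters used in [13].

**Training.** Take $\beta=1$, $\theta^0=0$ and $\alpha_t=1/(t+1)$.

**Proposition 3.** *This example satisfies the printed hypotheses, and even $|d_t|\le84|g_t|$ for every realization. Nevertheless, almost surely $(\theta^t)$ is bounded, none of its limit points is stationary, and $\inf_t|g_t|>0$.*

*Proof.* See Appendix C.

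The original claim therefore fails whether its limit is read almost surely, in probability or in mean.

## 5 Conclusion

The convergence of Meta-Semi reduces to three estimates: the update aligns with the labeled gradient, the loss decreases, and the squared gradient norm has summable increments. The third replaces the excursion argument. The second requires control of the reuse gap, which the original statement omits and which cannot be omitted. These findings do not bear on the experimental results of [13].

## Appendix A: Proof of Proposition 1

We begin with routine facts. Integrating the gradient of an $L$-smooth function $\psi$ along a segment gives

$$|\psi(\theta+y)-\psi(\theta)-\langle\nabla\psi(\theta),y\rangle|\le\tfrac L2\|y\|^2.\tag{3}$$

Taking $\psi=G_t\ge0$ and $y=-\nabla G_t(\theta)/L$ yields $\|\nabla G_t\|^2\le2LG_t$. We may therefore average (3), which shows that $\nabla f=\mathbb E\nabla G_t$ and that $f$ is $L$-smooth. By Assumption 1 and induction, $\theta^t$, $g_t$ and $d_t$ are square integrable. Hence

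$$e_t=\mathbb Ef(\theta^t),\qquad a_t=\mathbb E\|g_t\|^2$$

are finite, as are $\mathbb E\|\gamma_t\|^2$ and $\delta_t$.

**Step 1: Alignment.** Rule (1) keeps every positive inner product, drops every negative one, and divides by at most $m$. Consequently

$$\langle\gamma_t,d_t\rangle\ \ge\ \frac1m\sum_{j=1}^m\max\{\langle\gamma_t,v_j\rangle,0\}\ \ge\ \frac1m\sum_{j\le n,\ \pi(j)\le n}\langle\gamma_t,v_j\rangle.\tag{4}$$

Let $\mu(\lambda)$ be $1/n$ times the sum of the loss gradients at $\theta^t$ of all $n^2$ ordered pairs from $\mathcal X$, mixed with coefficient $\lambda$. Each pair occurs with probability $1/n$ under $\tau$ and $1/m$ under $\pi$. So the average of $\gamma_t$ over $\tau$ is $\mu(\lambda_1)$, and the average of the right side of (4) over $\pi$ is $\kappa\langle\gamma_t,\mu(\lambda_2)\rangle$.

Given $\mathcal X$ and the past, $\gamma_t$ and $\mu(\lambda_2)$ are independent and have the same mean. By Jensen's inequality,

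$$\mathbb E_t\langle\gamma_t,d_t\rangle\ \ge\ \kappa\,\mathbb E_t\big\|\mathbb E_t[\gamma_t\mid\mathcal X]\big\|^2\ \ge\ \kappa\|g_t\|^2.\tag{5}$$

**Step 2: Descent.** Apply (3) to $G_t$ at $\theta^t$ with $y=-\alpha_td_t$, and take expectations. We have $\mathbb E\,G_t(\theta^t)=e_t$ and $\mathbb E\,G_t(\theta^{t+1})=e_{t+1}-\delta_t$. So (5) and Assumption 1 give

$$e_{t+1}\le e_t+\delta_t-\big(\kappa-\tfrac12L\sigma\alpha_t\big)\alpha_ta_t.\tag{6}$$

By Assumption 2 and $\alpha_t\to0$, the right side is at most $e_t-\frac12(\kappa-\eta)\alpha_ta_t$ for large $t$. Since $e_t\ge0$, summing gives

$$\sum_t\alpha_ta_t<\infty.\tag{7}$$

**Step 3: Summable increments.** We have $\|g_{t+1}-g_t\|\le L\alpha_t\|d_t\|$. Once $L\alpha_t\le1$, it follows that

$$\Big|\|g_{t+1}\|^2-\|g_t\|^2\Big|\le2L\alpha_t\|g_t\|\|d_t\|+L^2\alpha_t^2\|d_t\|^2\le L\alpha_t\big(\|g_t\|^2+2\|d_t\|^2\big)=:r_t.$$

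By Assumption 1 and (7), $\mathbb E\sum_tr_t\le L(1+2\sigma)\sum_t\alpha_ta_t<\infty$. Thus almost surely $\sum_tr_t<\infty$, and $\|g_t\|^2$ converges. The limit is zero, because $r_t\ge L\alpha_t\|g_t\|^2$ and $\sum_t\alpha_t=\infty$.

Telescoping now gives $\sup_{s\ge t}\|g_s\|^2\le\sum_{s\ge t}r_s$ for large $t$, and the expectation of this tail tends to zero. This proves (2). Limit points are stationary by continuity of $\nabla f$. ∎

## Appendix B: Proof of Proposition 2

Put $b_t=\mathbb E\|\gamma_t-g_t\|^2$. In both cases $f-G_t$ is $2L$-smooth, and its value at $\theta^t$ has mean zero. By (3), the Cauchy–Schwarz inequality and Assumption 1,

$$\delta_t\le\alpha_t\,\mathbb E\langle\gamma_t-g_t,d_t\rangle+L\alpha_t^2\,\mathbb E\|d_t\|^2\le\alpha_t\sqrt{\sigma a_tb_t}+L\sigma\alpha_t^2a_t.\tag{8}$$

**(a)** For large $t$, (8) gives $\delta_t\le(\sqrt{\rho\sigma}+L\sigma\alpha_t)\alpha_ta_t$. Hence Assumption 2 holds for any $\eta\in(\sqrt{\rho\sigma},\kappa)$, and Proposition 1 applies.

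**(b)** Inequality (4) and its average over $\pi$ are unchanged. Given the past, $\gamma_t$ and $\mu(\lambda_2)$ are now independent, each with mean $g_t$. So $\mathbb E_t\langle\gamma_t,d_t\rangle\ge\kappa\|g_t\|^2$ still holds, and with it (6).

The bound $\|\nabla G\|^2\le2LG$ for each independent copy $G$ gives $b_t\le2Le_t/K_t$. Therefore

$$\sqrt{\sigma a_tb_t}\le\frac{\kappa a_t}2+\frac{\sigma b_t}{2\kappa}\le\frac{\kappa a_t}2+\frac{L\sigma e_t}{\kappa K_t}.$$

Combining this with (6) and (8), we obtain for large $t$

$$e_{t+1}\le(1+\varepsilon_t)e_t-\frac\kappa4\alpha_ta_t,\qquad\varepsilon_t=\frac{L\sigma\alpha_t}{\kappa K_t}.$$

Since $\sum_t\varepsilon_t<\infty$, the sequence $(e_t)$ is bounded. Summing then gives (7), and Step 3 applies unchanged. ∎

## Appendix C: Proof of Proposition 3

**The losses.** On $[-1,1]$ we have $|8x-9x^3|\le\frac{16}3\sqrt{8/27}<3$. Hence $0<\varphi(x)<6|x|$ for $x\ne0$. For $|h|\le\frac1{10}$ this gives $|h\varphi(x)|\le\frac35|x|$, so the model defines positive probabilities.

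Encode a soft label by its mean in $[-1,1]$. Each of the three data points then has label equal to its input, and so does every mixture. As a function of $h$, the loss at input $x$ is

$$\ell_x(h)=-\frac{1+x}2\log\frac{1+h\varphi(x)}2-\frac{1-x}2\log\frac{1-h\varphi(x)}2.$$

This function is convex, with

$$\ell_x'(h)=\frac{\varphi(x)\,(h\varphi(x)-x)}{1-h^2\varphi(x)^2}.$$

Thus $\ell_x'$ has the sign of $-x$, and $|\ell_x'|\le6\cdot\frac85\big/\frac{16}{25}=15$.

**The hypotheses.** If the labeled input is $s\in\{\pm1\}$, then $G_t(\theta)=\ell_s(h(\theta))$, which has a bounded second derivative. The labeled loss is $f(\theta)=F(h(\theta))$ with $F=\frac12(\ell_1+\ell_{-1})$. Since $\varphi(1)=2$ and $\varphi(-1)=4$,

$$F'(h)=\frac2{1-4h}-\frac1{1+2h}\ \ge\ F'\big(-\tfrac1{10}\big)=\frac5{28}.$$

So $f'(\theta)\ge\frac5{28}h'(\theta)>0$ everywhere, and

$$|d_t|\le15\,h'(\theta^t)\le84\,f'(\theta^t).$$

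All printed hypotheses hold. Also $|d_t|\le\frac32$, because $h'\le\frac1{10}$.

**The mean update.** With probability $\frac12$ each, $\tilde{\mathcal U}$ has inputs $\{s,0\}$ or $\{\lambda_2s,(1-\lambda_2)s\}$. Their gradients vanish or have the sign of $\gamma_t$, so both weights equal 1. Since $\lambda_2s$ and $(1-\lambda_2)s$ are uniform on $[-1,1]$,

$$\mathbb E_td_t=h'(\theta^t)\,D(h(\theta^t)),\qquad D(h)=\frac14F'(h)+\frac14\int_{-1}^1\ell_x'(h)\,dx.$$

The function $D$ is nondecreasing by convexity. Moreover $F'(0)=1$ and

$$\int_{-1}^1\ell_x'(0)\,dx=-\int_{-1}^1x\varphi(x)\,dx=-2\int_0^1(8x^3-9x^5)\,dx=-1.$$

Hence $D(0)=0$, and $\theta^t\,\mathbb E_td_t\ge0$.

**Failure of convergence.** It follows that $\mathbb E_t(\theta^{t+1})^2\le(\theta^t)^2+\frac94\alpha_t^2$. So

$$(\theta^t)^2+\frac94\sum_{k\ge t}\alpha_k^2$$

is a nonnegative supermartingale. By Doob's theorem, such a process converges almost surely to a finite limit. Thus $(\theta^t)$ is almost surely bounded. Since $f'$ is continuous and everywhere positive, $\inf_tf'(\theta^t)>0$ almost surely, and no limit point is stationary.

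**The other tie convention.** If ties receive weight 0, the input $0$ is discarded, and the coefficient of $F'$ in $D$ becomes $\frac12$. Then $D(0)=\frac14>0$, while $D(-\frac1{10})\le\frac5{56}-\frac14<0$. So $D(h(\theta^*))=0$ for some $\theta^*\in\mathbb R$, and the same argument applies to $(\theta^t-\theta^*)^2$. ∎
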